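# The Cost of a Zero Residual in a Least Squares Method for $l_p$ Approximation

Claude

*Autonomous unpublished manuscript*

The worst-case rate of convergence of the Owens–Sreedharan least squares algorithm is determined for the $l_p$ norm, $1<p<\infty$, $p\ne2$. The error in the dual value after $k$ iterations is $O(k^{-\gamma})$, where $\gamma=\min(p,2)/|p-2|$. For each $p$ this order is attained by a fixed system and a suitable starting vector. If $p<2$ and the optimal residual has zero components, then, subject to rank conditions, every infinite run converges either linearly or at exactly this order, and the starting vectors of the second kind have density one at the solution. For $p>3$, systems are given in which the residual norms alternate between two slowly converging sequences whose errors have any prescribed ratio.

## 1. INTRODUCTION

In this paper we study the speed of the algorithm of Owens and Sreedharan [6] for minimizing

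$$\|b-Ax\|,\qquad x\in\mathbb R^n,$$

where $A$ is a real $m\times n$ matrix, the system $Ax=b$ is inconsistent, and the norm is smooth and strictly convex. Like the earlier methods of Sreedharan [8], the algorithm solves least squares problems in which only the right-hand side changes.

Zero components of the optimal residual are a familiar obstacle in $l_p$ approximation, especially for $1<p<2$. See, for example, Li [3] and Wolfe [11]. Methods which reweight the matrix can be made to converge linearly in spite of them; see Adil, Kyng, Peng, and Sachdeva [1], and Storn [9] for recent work on such methods. The convergence theorem of [6] needs no assumption on the residual, but it gives no rate. That paper ends with two unexplained observations for $p$ large or near 1. The dual value rises by much less than the duality gap, and the residual norms seem to alternate between two slowly decreasing sequences.

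We ask what a zero residual component costs this algorithm. Without such components it converges linearly. With them, the worst-case error has exact order $k^{-\gamma}$, where

$$\gamma=\frac p{2-p}\quad(1<p<2),\qquad \gamma=\frac2{p-2}\quad(2<p<\infty).$$

The upper bound adapts the usual argument for gradient methods under Hölder smoothness and a growth condition, which gives the same exponent; see Roulet and d'Aspremont [7].

The main work lies in the lower bounds, where an exact line search must be followed for infinitely many steps on one fixed problem. Akaike [2] did this for steepest descent on a quadratic, and found a zigzag whose shape depends on the starting point. The present algorithm is a nonlinearly preconditioned gradient method, related to those of Maddison, Paulin, Teh, and Doucet [5], and it behaves differently. For $p<2$ a slow zigzag attracts the iterates, although the dual problem is nondegenerate. In our examples with $p>3$, the data select the shape of the zigzag. Thus both effects reported in [6] can occur in exact arithmetic. We know of no published rate for this algorithm.

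The lower bounds concern starting vectors permitted in [6], not specifically the least squares start suggested there. For $2<p\le3$ we obtain particular slow starting vectors, not an open set of them.

Section 2 fixes notation, and Section 3 recalls the algorithm. The upper bound is proved in Section 4, for general norms. Sections 5 and 6 treat $p<2$ and $p>2$, respectively. Section 7 comments on the computations in [6].

## 2. PRELIMINARIES AND DUALITY THEORY

Let $\langle\cdot,\cdot\rangle$ be the standard inner product, $K=\operatorname{Ker}A^T$, $E$ the orthogonal projection onto $K$, and $s=Eb\ne0$. The residuals $b-Ax$ fill the set $s+K^\perp$. The dual norm is written $\|\cdot\|'$. The gradient of $\|\cdot\|$ at $t\neq0$ is written $t^*$, and that of $\|\cdot\|'$ at $y\ne0$ is written $y'$. Since $E$ is symmetric, it has the same operator norm $P\ge1$ for both norms.

We use the following facts from [6, Section 2]. There is a unique residual $\bar t$ of least norm $\rho$. There is a unique maximizer $\bar y$ of $\langle s,y\rangle$ subject to $y\in K$, $\|y\|'=1$. Moreover,

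$$\langle s,\bar y\rangle=\rho,\qquad \bar y=\bar t^{\,*},\qquad \bar t=\rho\,\bar y'.$$

For the $l_p$ norm, put $q=p/(p-1)$ and $\psi_p(\xi)=|\xi|^{p-1}\operatorname{sgn}\xi$, applied to vectors componentwise. Then $\psi_q$ is the inverse of $\psi_p$, and

$$t^*=\psi_p(t)/\|t\|_p^{p-1},\qquad y'=\psi_q(y)/\|y\|_q^{q-1}.$$

The letters $c,C$ denote positive constants, which may depend on the problem unless we say otherwise. We write $a\asymp a'$ if $a/a'$ lies between two such constants, and $a\sim a'$ if $a/a'\to1$.

**2.1. LEMMA.** *Let $a_k>0$ decrease to $0$, and let $\gamma>0$. If $a_k-a_{k+1}\asymp a_k^{1+1/\gamma}$, then $a_k\asymp k^{-\gamma}$. If $a_k-a_{k+1}\sim c\,a_k^{1+1/\gamma}$, then $k^\gamma a_k\to(\gamma/c)^\gamma$.*

*Proof.* In both cases $a_{k+1}\sim a_k$. The mean value theorem gives $a_{k+1}^{-1/\gamma}-a_k^{-1/\gamma}\sim\gamma^{-1}a_k^{-1-1/\gamma}(a_k-a_{k+1})$, and we sum over $k$.

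## 3. ALGORITHM

We run the algorithm of [6] with stopping tolerance zero. Put $\varphi(y)=\langle s,y\rangle/\|y\|'$.

*Step 0.* Choose $y_1\in K$ with $\|y_1\|'=1$ and $\langle s,y_1\rangle>0$. Put $k=1$.

*Step 1.* Form $\beta_k=\langle s,y_k\rangle$ and the residual $t_k=s+\beta_k(I-E)y_k'$.

*Step 2.* Stop if $\|t_k\|=\beta_k$.

*Step 3.* Maximize $\varphi$ on the segment from $y_k$ to $Et_k^*$, and scale the maximizer to dual norm one to obtain $y_{k+1}$. Repeat from Step 1 with $k+1$ in place of $k$.

In [6] the endpoint $Et_k^*$ is first normalized, which does not change the rays met by the segment. Steps 5–7 of that paper locate the maximizer. Its additional exit when $t_k^*\in K$ returns $\bar y$, as our Step 3 then does. By [6, Theorem 4.6], every infinite run satisfies $y_k\to\bar y$ and $t_k\to\bar t$.

The relative dual error and the relative duality gap are

$$e_k=1-\beta_k/\rho,\qquad \eta_k=1-\beta_k/\|t_k\|,$$

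so that $0\le e_k\le\eta_k<1$. Scaling $b$ by a positive number changes none of $y_k,e_k,\eta_k$, and in Sections 4 and 5 we assume $\rho=1$. When discussing one iteration we omit $k$ and mark the next iterate by a subscript $+$.

The next lemma is essentially contained in [6, Lemma 4.1].

**3.1. LEMMA.** *Let $g=t-\beta y'$ and $h=t^*-y$. Then $g\in K$ is the gradient of $\varphi|_K$ at $y$, and*

$$\langle g,y\rangle=0,\qquad \langle g,h\rangle\ge\eta\|t\|.\tag{3.1.1}$$

*If the maximizer in Step 3 is interior to the segment, then $\langle g_+,h\rangle=0$.*

*Proof.* By Step 1, $g=s-\beta Ey'$, which is the gradient and is orthogonal to $y$. Hence $\langle g,h\rangle=\|t\|-\beta\langle y',t^*\rangle\ge\|t\|-\beta$. The segment has direction $Eh$, so at an interior maximizer $0=\langle g_+,Eh\rangle=\langle g_+,h\rangle$.

## 4. RATE OF CONVERGENCE

In this section $1<\sigma\le2\le\kappa<\infty$ and $S\ge1$. We consider the following inequalities, required for all $u\in\mathbb R^m$:

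$$\|t+u\|\le1+\langle t^*,u\rangle+S\|u\|^\sigma\qquad(\|t\|=1),\tag{S}$$

$$\|y+u\|'\le1+\langle y',u\rangle+S(\|u\|')^{\kappa/(\kappa-1)}\qquad(\|y\|'=1).\tag{S$'$}$$

The modulus of smoothness of $l_p$ is of power type $\min(p,2)$ [4, Section 1.e]. Hence, for the $l_p$ norm, (S) and (S′) hold at all unit vectors with $\sigma=\min(p,2)$, $\kappa=\max(p,2)$, and $S$ depending only on $p$.

**4.1. LEMMA.** *Suppose that* (S′) *holds at the current iterate $y$, that $\eta>0$, and that*

$$\|h\|'\le 2S\eta^{1-1/\sigma}.\tag{4.1.1}$$

*Then, with $c$ depending only on $S$ and $\kappa$,*

$$e-e_+\ge cP^{-\kappa}\eta^{\kappa/\sigma}.\tag{4.1.2}$$

*Condition* (4.1.1) *is satisfied if* (S) *holds at $t/\|t\|$.*

*Proof.* Put

$$\chi=\frac{\eta^{1/\sigma}}{2SP},\qquad r=\Big(\frac{\chi}{2S}\Big)^{\kappa-1},\qquad \alpha=\frac{r\chi}\eta,\qquad u=\alpha Eh.$$

Then $\alpha\le\chi^\kappa/\eta\le1$, so $y+u$ lies on the segment of Step 3. Also $\|u\|'\le r\le1$. Since $\beta\le1\le\|t\|$, (S′) and (3.1.1) give

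$$\langle s,y+u\rangle-\beta\|y+u\|'\ \ge\ \alpha\langle g,h\rangle-Sr^{\kappa/(\kappa-1)}\ \ge\ r\chi-r\chi/2 .$$

Dividing by $\|y+u\|'\le2$, we get $\beta_+-\beta\ge r\chi/4$, which is (4.1.2).

If (S) holds at $\hat t=t/\|t\|$, then $\langle y,\hat t+u\rangle\le\|\hat t+u\|$ and $\langle y,\hat t\rangle=1-\eta$ give

$$-\langle h,u\rangle\le\eta+S\|u\|^\sigma\qquad\text{for all }u.$$

Maximizing over $\|u\|=\eta^{1/\sigma}$ yields (4.1.1).

**4.2. THEOREM.** *Suppose that* (S) *and* (S′) *hold at all unit vectors and that $\sigma<\kappa$. Put $\gamma=\sigma/(\kappa-\sigma)$. Then, as long as the algorithm runs,*

$$e_k\le\min_{j\le k}\eta_j\le C\,(P^\kappa/k)^\gamma,$$

*where $C$ depends only on $S,\sigma,\kappa$. For the $l_p$ norm, $p\neq2$, this holds with $\gamma=\min(p,2)/|p-2|$ and $C=C(p)$.*

*Proof.* The first inequality holds because $(e_j)$ decreases. For the second we may assume $k\ge2$ and $\eta_k>0$, in which case $e_k>0$. Note that $\kappa/\sigma=1+1/\gamma$. By (4.1.2) and convexity,

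$$e_{j+1}^{-1/\gamma}-e_j^{-1/\gamma}\ge\gamma^{-1}e_j^{-1-1/\gamma}(e_j-e_{j+1})\ge cP^{-\kappa}.$$

Since $e_1<1$, it follows that $e_j\le C(P^\kappa/j)^\gamma$. Summing (4.1.2) over $\lfloor k/2\rfloor\le j<k$ now gives

$$kP^{-\kappa}\min_{j\le k}\eta_j^{1+1/\gamma}\le C(P^\kappa/k)^\gamma,$$

which is the assertion.

**4.3. COROLLARY.** *In the $l_p$ norm, if $\bar t$ has no zero component, then every infinite run satisfies $e_{k+1}\le(1-c)e_k$ for large $k$.*

*Proof.* The two norms are $C^2$ near $\bar t$ and $\bar y$, respectively. So (S) and (S′) hold with $\sigma=\kappa=2$ at all nearby unit vectors, by Taylor's theorem for small $u$ and by the triangle inequality for other $u$. Apply Lemma 4.1.

## 5. ZERO RESIDUALS FOR $1<p<2$

Throughout this section the norm is $l_p$, $1<p<2$, and $\gamma=p/(2-p)$. Let $J=\{i\mid\bar t_i=0\}$, and let $\mathbb R^J$ be the space of vectors supported in $J$. We assume

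$$1\le|J|\le\dim K-2,\qquad K\cap\mathbb R^J=K^\perp\cap\mathbb R^J=\{0\}.\tag{H}$$

If every $n$ rows of $A$ are linearly independent, (H) holds whenever $1\le|J|\le\min(n,m-n-2)$. An example, before scaling, is $A=(1,1,1,1,1)^T$ with $b=\bar t=(0,1,1,-1,-1)$.

We describe an iterate by the coordinate

$$v=y/\beta-\bar y\in L,\qquad L=K\cap s^\perp .$$

Step 3 then minimizes the convex function $F(v)=\|\bar y+v\|_q=1/\beta$. Since $q>2$, $F$ has Hölder continuous second derivatives near $0$. Its Hessian at $0$ is

$$(u,v)=\langle Hu,v\rangle,\qquad H=\operatorname{diag}(H_i),\quad H_i=(q-1)|\bar y_i|^{q-2}.$$

By (H) this is an inner product on $K$. Writing $|v|^2=(v,v)$, we have $e\sim|v|^2/2$.

Define $\Pi:\mathbb R^m\to L$ by $\Pi u=Eu-\langle s,u\rangle\bar y$. For $v\in L$ we have $(v,\bar y)=(q-1)\langle v,\bar t\rangle=0$, and so

$$(v,\Pi u)=\langle EHv,u\rangle.\tag{5.0.1}$$

Let $B$ be the restriction of $\Pi$ to $\mathbb R^J$. Its adjoint is $B^*v=(EHv)_J$. If $Bu=0$, then $Eu$ is a multiple of $\bar y$, while $\langle Eu,\bar y\rangle=\langle u,\bar y\rangle=0$. Thus $Eu=0$, and $u=0$ by (H). Hence $N=B^*B$ is positive definite, and $L_0=\operatorname{Ker}B^*$ has dimension $\dim K-1-|J|\ge1$. On $\mathbb R^J$ we use the norm $|z|=\langle z,N^{-1}z\rangle^{1/2}$.

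We also need the form

$$Q(u,v)=\sum_{i\notin J}(EHu)_i(EHv)_i/H_i,\qquad u,v\in L.$$

It is positive definite. Indeed, $Q(v,v)=0$ puts $EHv$ in $K\cap\mathbb R^J=\{0\}$, and then $(v,v)=0$.

Let $z=t_J$ be the part of the current residual that tends to zero. The vectors $y',g,z$ are $C^1$ functions of $v$. With $\delta=\min(p-1,\,q-2,\,2/p-1)$, we have $y'=\bar t+Hv+O(|v|^{1+\delta})$ and $\beta=1+O(|v|^2)$. Therefore

$$g=-EHv+O(|v|^{1+\delta}),\qquad z=-B^*v+O(|v|^{1+\delta}),\qquad g_J=z+O(|v|^{q-1}).\tag{5.0.2}$$

By (S), $\|t\|_p=1+O(|v|^p)$. For $i\notin J$, the function $\psi_p$ is smooth near $\bar t_i$, with derivative $1/H_i$ there. Expanding $t^*$ with $t=\beta y'+g$, we obtain

$$h_i=g_i/H_i+O(|v|^{1+\delta})\quad(i\notin J),\qquad h_J=\psi_p(z)+O(|v|).\tag{5.0.3}$$

Finally put $\mu=|v|/|z|^{p-1}$, with $\mu=\infty$ if $z=0$. When $\mu$ is small, the term $\psi_p(z)$ dominates the search direction.

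**5.1. LEMMA.** *As $|v|\to0$ and $\mu\to0$, we have $v_+=v+\lambda D$, where*

$$D=\Pi h-\langle s,h\rangle v=B\psi_p(z)+O(|v|),\qquad \lambda\sim\frac{\|z\|_p^p+Q(v,v)}{|B\psi_p(z)|^2}.\tag{5.1.1}$$

*Furthermore,*

$$2(e-e_+)\sim|v_+-v|^2\asymp(|z|+\mu|v|)^2,\tag{5.1.2}$$

$$z_+=z-\lambda N\psi_p(z)+o(|z|+\mu|v|),\tag{5.1.3}$$

*and, for some constant $\theta<1$,*

$$|z_+|\le\theta|z|+C\mu|v|.\tag{5.1.4}$$

*If also $|Q(v,v_+)|\ge c_0|v|^2$ for a fixed $c_0>0$, then*

$$|z_+|\ge c\mu|v|\ge c'|v|^{3-p}.\tag{5.1.5}$$

*Proof.* The point $y+\alpha Eh$ has coordinate $v+\alpha D/\langle s,y+\alpha Eh\rangle$. So Step 3 minimizes $F(v+\lambda D)$ over $0\le\lambda\le1/\langle s,t^*\rangle$, and the upper limit tends to 1. The expansion of $D$ follows from (5.0.3). It gives $|D|\sim|B\psi_p(z)|\asymp|z|^{p-1}$.

The convex set $\{F\le F(v)\}$ lies in a ball of radius $(1+o(1))|v|$ about $0$. Hence the minimizing $\lambda$ is $O(\mu)$. Also

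$$F'(v)D=\langle y',D\rangle=-\langle g,h\rangle/\beta<0,$$

so the minimizer is interior. By continuity of the Hessian,

$$\lambda\sim\langle g,h\rangle/|D|^2,\qquad e-e_+\sim\lambda^2|D|^2/2 .$$

Since $|v|=\mu|z|^{p-1}$ and $|v|^{q-1}=\mu^{q-1}|z|$, (5.0.2) and (5.0.3) give $\langle g_J,h_J\rangle\sim\|z\|_p^p$. The other components contribute $Q(v,v)+o(|v|^2)$ to $\langle g,h\rangle$. This proves (5.1.1) and (5.1.2). Equation (5.1.3) follows because $z$ is a $C^1$ function of $v$ with derivative $-B^*$ at $0$.

Next, the vector $z-\|z\|_p^p\,N\psi_p(z)/|B\psi_p(z)|^2$ has squared norm

$$|z|^2-\|z\|_p^{2p}/|B\psi_p(z)|^2\le(1-c)|z|^2.$$

By (5.1.1) and (5.1.3), it differs from $z_+$ by $o(|z|)+O(\mu|v|)$. This gives (5.1.4).

For the lower bound we use the exact relation $\langle g_+,h\rangle=0$. By (5.0.2) and (5.0.3), it reads

$$\langle z_++O(|v|^{q-1}),\,h_J\rangle=-Q(v,v_+)+o(|v|^2).$$

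As $h_J=O(|z|^{p-1})$, we get $|z_+|\ge c\mu|v|-C|v|^{q-1}$. Now $z=O(|v|)$, so $\mu|v|\ge c|v|^{3-p}$. Since

$$(q-1)-(3-p)=(2-p)^2/(p-1)>0,$$

the term $C|v|^{q-1}$ is negligible, and (5.1.5) follows.

**5.2. LEMMA.** *There are $\epsilon,e_0,c>0$ such that the set*

$$\mathcal T=\{v\in L\mid 0<e\le e_0,\ \ |z|\le\epsilon|v|,\ \ \mu\le\epsilon^2\}$$

*has the following properties.*

(i) *A run that enters $\mathcal T$ stays there, and $|z_k|^p\asymp|v_k|^2$ for large $k$, with constants independent of the run.*

(ii) *If $0<e\le e_0$ and $v\notin\mathcal T$, then $e_+\le(1-c)e$.*

*Proof.* We choose $\epsilon$ small, and then $e_0$ small in terms of $\epsilon$.

Let $v\in\mathcal T$. By (5.1.2), $|v_+-v|\le C\epsilon|v|$. Thus $|v_+|\ge(1-C\epsilon)|v|$, and $Q(v,v_+)\ge c_0|v|^2$ with $c_0$ independent of $\epsilon$. By (5.1.4),

$$|z_+|\le(\theta\epsilon+C\epsilon^2)|v|\le\epsilon|v_+|.$$

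By (5.1.5),

$$\mu_+\le C|v|^{1-(3-p)(p-1)}=C|v|^{(2-p)^2}\le\epsilon^2 .$$

So $v_+\in\mathcal T$.

Put $\omega=|z|/|v|^{2/p}$. Dividing (5.1.4) and (5.1.5) by $|v_+|^{2/p}$, we find $\theta_1<1$ such that

$$c\,\omega_k^{1-p}\le\omega_{k+1}\le\theta_1\omega_k+C\omega_k^{1-p}.\tag{5.2.1}$$

Consequently

$$\omega_{k+2}\le\theta_1\omega_{k+1}+C\omega_k^{(p-1)^2}.$$

Since $(p-1)^2<1$, every sufficiently large bound for two consecutive terms is a bound for all later terms. So $\ell=\limsup\omega_k$ is finite. It satisfies $\ell\le\theta_1\ell+C\ell^{(p-1)^2}$, which bounds $\ell$ independently of the run. The left side of (5.2.1) then bounds $\liminf\omega_k$ below. This proves (i).

For (ii), suppose first that $\mu>\epsilon^2$. Then (5.0.3) gives $\|h\|_q\le C\epsilon^{-2}|v|\le C\epsilon^{-2}\eta^{1/2}$, and Lemma 4.1 applies with $\sigma=\kappa=2$. Otherwise $\mu\le\epsilon^2$ and $|z|>\epsilon|v|$, and (5.1.2) gives $e-e_+\ge c\epsilon^2|v|^2$.

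**5.3. THEOREM.** *Let $1<p<2$ and assume* (H). *Every infinite run satisfies one of the following for all large $k$, with constants independent of the run:*

(a) $e_{k+1}\le(1-c)e_k$;

(b) $e_k\asymp\|t_k\|_p-\rho\asymp k^{-p/(2-p)}$.

*The proportion, in Lebesgue measure, of the starting coordinates $v_1\in L$ with $|v_1|\le r$ that lead to* (b) *tends to $1$ as $r\to0$.*

*Proof.* An infinite run that never enters $\mathcal T$ satisfies (a) by Lemma 5.2(ii). If a run enters $\mathcal T$, then Lemma 5.2(i) and (5.1.2) give $e_k-e_{k+1}\asymp e_k^{2/p}$. So $e_k\asymp k^{-\gamma}$ by Lemma 2.1. Since $\langle\bar y,t-\bar t\rangle=0$,

$$\|t\|_p^p-1=\sum_i\big(|t_i|^p-|\bar t_i|^p-p\bar y_i(t_i-\bar t_i)\big).$$

The terms with $i\in J$ sum to $\|z\|_p^p$. The others are nonnegative and $O(|v|^2)$. Thus (b) holds.

We turn to the density statement. For $u\in L$ with $B^*u\ne0$, put

$$\Psi(u)=u-\frac{(u,w)}{(w,w)}\,w,\qquad w=B\psi_p(B^*u).$$

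Note that $(u,w)=\|B^*u\|_p^p$. If $v/r\to u$ as $r\to0$, then $z/r\to-B^*u$ and $\mu\to0$. Hence (5.1.1) gives $v_+/r\to\Psi(u)$.

Write $u=\xi+\zeta$, with $\xi\in L_0$ and $0\ne\zeta\in\operatorname{Im}B$. Then $\Psi(u)=\xi+\Psi(\zeta)$ and $\Psi(\zeta)\in\operatorname{Im}B$. By compactness and homogeneity, $|\Psi(\zeta)|\le(1-c)|\zeta|$. Put $\zeta_1=\zeta$, and $\zeta_{j+1}=\Psi(\zeta_j)$ as long as $\zeta_j\ne0$. The run started at $v_1=ru$ satisfies $v_j/r\to\xi+\zeta_j$ for each $j$ for which $\zeta_j$ is defined. We distinguish two cases.

*Case 1.* No $\zeta_j$ vanishes. Suppose $\xi\ne0$. For some $j$ we have $0<|B^*\zeta_j|<\epsilon|\xi+\zeta_j|$. Then $v_j\in\mathcal T$ for all small $r$.

*Case 2.* For some $j$, $\zeta_j\ne0=\zeta_{j+1}$. Suppose $Q(\xi+\zeta_j,\xi)\ne0$. Then $|v_{j+1}|\asymp r$ and $|z_{j+1}|=o(r)$, while (5.1.5) gives $|z_{j+1}|\ge cr^{3-p}$. Hence $\mu_{j+1}=O(r^{(2-p)^2})$, and $v_{j+1}\in\mathcal T$ for all small $r$.

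For each $\zeta\ne0$, the excluded $\xi$ form the zero set of a nonzero polynomial on $L_0$. By Fubini's theorem, for almost every $u\in L$ the run from $ru$ enters $\mathcal T$ for all small $r$. Dominated convergence on the unit ball of $L$ completes the proof.

With a single zero component we can identify the constant. In this case $N$ is a positive number. Let $T$ be the symmetric operator on $L_0$ defined by $(Tu,v)=Q(u,v)$.

**5.4. COROLLARY.** *Assume* (H) *with $|J|=1$. On a run of type* (b), *the sign of $z_k$ eventually alternates, and there is an eigenvalue $\nu$ of $T$ such that*

$$\lim_{k\to\infty}k^\gamma e_k=\left(\frac{\gamma N}{2(2\nu)^{2/p}}\right)^{\gamma}.$$

*Proof.* By Lemma 5.2(ii), such a run enters $\mathcal T$. Thus $\mu|v|\asymp|z|\asymp|v|^{2/p}$, and (5.1.1) and (5.1.3) give

$$z_+\sim-Q(v,v)/\psi_p(z).$$

So the signs alternate. Since $Q(v_+,v_+)\sim Q(v,v)$, the ratio $R=\|z\|_p^p/Q(v,v)$ satisfies

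$$\log R_{k+1}=-(p-1)\log R_k+o(1).$$

As $p-1<1$, we have $R_k\to1$. Now (5.1.1) and (5.1.2) give

$$e-e_+\sim(2/N)\,Q(v,v)^{2/p}.\tag{5.4.1}$$

Let $\xi$ be the orthogonal projection of $v$ onto $L_0$ for the inner product $(\cdot,\cdot)$. By (5.0.2), $v-\xi=O(|v|^{1+\delta})$. For a unit vector $u\in L_0$ we have $(EHu)_J=0$. Also $\langle s,h\rangle=O(|v|^{p-1})$. So (5.0.1)–(5.0.3) give $(D,u)=-Q(v,u)+O(|v|^{1+\delta})$, that is,

$$\xi_+=\xi-\lambda T\xi+O(\lambda|v|^{1+\delta}).$$

The Rayleigh quotients $\nu_k=(T\xi_k,\xi_k)/|\xi_k|^2$ therefore satisfy

$$\nu_{k+1}=\nu_k-2\lambda_k\frac{|T\xi_k-\nu_k\xi_k|^2}{|\xi_k|^2}+O(\lambda_k^2+\lambda_k|v_k|^\delta).$$

By (5.1.1) and (b), $\lambda_k\asymp1/k$, and the error terms are summable. Hence $\nu_k$ converges to some $\nu$, and the middle terms are summable as well. Since $\sum\lambda_k=\infty$, the limit $\nu$ is an eigenvalue of $T$. Thus $Q(v_k,v_k)\sim2\nu e_k$, and the result follows from (5.4.1) and Lemma 2.1.

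## 6. ZERO RESIDUALS FOR $p>2$

For $p>2$, four equations in one unknown suffice. Fix $0<\vartheta<\pi/3$, and define $a,d\in\mathbb R^3$ by

$$a_i=\sqrt{2/3}\,\cos(\vartheta+2\pi i/3),\qquad d_i=\sqrt{2/3}\,\sin(\vartheta+2\pi i/3).$$

These are orthonormal vectors orthogonal to $\mathbf 1=(1,1,1)$. The triple angle formulas give

$$m_2:=\sum a_i^2d_i=\frac{\sin3\vartheta}{\sqrt6}>0,\qquad m_3:=\sum a_i^3=-\sum a_id_i^2=\frac{\cos3\vartheta}{\sqrt6}.$$

Let $A$ be the column $(1,a)\in\mathbb R^4$, and let $b=(0,\mathbf 1)$. Since $\psi_p(b)=b\in K$, we have $\bar t=s=b$.

An iterate $y$ is a positive multiple of

$$u(X,Y)=(X,\ \mathbf 1-Xa+Yd).$$

Near the origin, Step 3 minimizes the strictly convex function $f(X,Y)=\|u(X,Y)\|_q^q/q$ on a segment. The new point depends continuously on the old one. Put

$$U=\partial f/\partial X,\qquad V=\partial f/\partial Y,\qquad w=U/(2V).$$

To leading order an iteration sends $w$ to $-1/w$, which neither attracts nor repels. We therefore need the next term.

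**6.1. LEMMA.** *Fix $M>1$, and let $(X,Y)\to0$ through points with $V\ne0$ and $1/M\le|w|\le M$. Put $\Delta=|V|+|V|^{p-2}$. Then, uniformly,*

$$V_+\sim V\sim(q-1)Y,\qquad w_+\sim-1/w,\qquad |Y|-|Y_+|\asymp|Y|^{p-1},\tag{6.1.1}$$

$$e\asymp Y^2,\qquad \|t\|_p-\rho\sim c\,w^2V^2 .\tag{6.1.2}$$

*If $w>0$, the value $w_{++}$ after two iterations satisfies*

$$\begin{aligned}\log\frac{w_{++}}w={}&\frac{p-2}2\,m_2V\Big(w+\frac1w\Big)\Big(w-\frac1w+2\cot3\vartheta\Big)\\&+c_p|V|^{p-2}\big(w^{p-2}-w^{2-p}\big)+o(\Delta),\end{aligned}\tag{6.1.3}$$

*where $c_p=(2^{p-1}-1)/(p-1)$.*

*Proof.* Put $W=\langle a,\psi_q(\mathbf 1-Xa+Yd)\rangle$, so that $U=\psi_q(X)-W$. Taylor's formula gives

$$W=-(q-1)X+O(X^2+Y^2),\qquad V=(q-1)Y+O(X^2+Y^2).$$

Since $q<2$ and $|U|\asymp|V|$, we obtain in turn $|X|^{q-1}=O(|Y|)$, $V\sim(q-1)Y$, $W=o(V)$, and $X\sim\psi_p(U)$. In particular, $X=o(Y)$.

Now keep the quadratic terms, and use $(q-1)(q-2)(p-1)^2=2-p$. For some real constant $b_0$ we find

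$$W=\frac{p-2}2m_3V^2-\frac{\psi_p(U)}{p-1}+o(|V|\Delta),\qquad Y=(p-1)V\big(1+b_0V+o(V)\big).$$

Also $\|u\|_q^q-3\asymp Y^2$. Step 1 gives $t=b+\tau A$, where

$$\tau=\frac{3}{2\|u\|_q^q}\big(\psi_q(X)+W\big)=\frac U2+W+O(|V|^3).$$

Thus $\tau\sim wV$. Since $\|t\|_p^p-3\sim p(p-1)\tau^2/2$, we have (6.1.2).

Let $(X_*,Y_*)$ be the coordinates of $Et^*$. Expand $E\psi_p(t)$ in the orthogonal basis $b$, $(1,-a)$, $(0,d)$ of $K$. The coefficient of $b$ is $1+O(\tau^2)$, and so

$$X_*=\tfrac12\psi_p(\tau)-\tfrac{p-1}2\tau-\tfrac{(p-1)(p-2)}4m_3\tau^2+O(|\tau|^3),$$

$$Y_*=\tfrac{(p-1)(p-2)}2m_2\tau^2+O(|\tau|^3).$$

Substituting the expressions for $\tau,W,X,Y$, with $U=2wV$, yields

$$X-X_*=\tfrac{p-1}2\,wV\Big[1+\tfrac{p-2}2m_3\big(w+\tfrac1w\big)V+c_p|wV|^{p-2}+o(\Delta)\Big],\tag{6.1.4}$$

$$Y-Y_*=(p-1)V\Big[1+b_0V-\tfrac{p-2}2m_2w^2V+o(\Delta)\Big].\tag{6.1.5}$$

The line search is over the points $(X,Y)-\lambda(X-X_*,Y-Y_*)$, $0\le\lambda\le1$. The derivative of $f$ with respect to $\lambda$ is negative at $\lambda=0$. Consider the point with $\lambda=C_1|V|^{p-2}$, where $C_1$ is fixed. There $V$ is unchanged up to a factor $1+o(1)$, and $w$ has become

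$$\tilde w=\tfrac12\psi_q\big(\psi_p(2w)-C_1(p-1)w/2\big)+o(1).$$

The derivative at this point is $-(p-1)V^2(1+w\tilde w+o(1))$, which is positive if $C_1$ is large in terms of $M$. So the minimizer is interior, with $\lambda=O(|V|^{p-2})$, and $V_+\sim V$.

At the minimizer, $U_+(X-X_*)+V_+(Y-Y_*)=0$. By (6.1.4) and (6.1.5), $ww_+<0$ and

$$\log|ww_+|=b_0V-\tfrac{p-2}2V\Big(m_2w^2+m_3\big(w+\tfrac1w\big)\Big)-c_p|wV|^{p-2}+o(\Delta).\tag{6.1.6}$$

In particular $w_+\sim-1/w$. Thus $X$ and $X_+$ have opposite signs, and both have modulus of order $|V|^{p-1}$. By (6.1.4), $\lambda\asymp|V|^{p-2}$, and (6.1.5) completes the proof of (6.1.1).

Finally, write (6.1.6) for the next iteration, with $2M$ in place of $M$. Its right side is obtained by replacing $w$ with $-1/w$, up to $o(\Delta)$. Subtracting (6.1.6) gives (6.1.3).

**6.2. THEOREM.** *For the system above, the relations*

$$e_k\asymp\|t_k\|_p-\rho\asymp k^{-2/(p-2)}\tag{6.2.1}$$

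*hold in each of the following situations.*

(i) *If $2<p\le3$ and $\vartheta=\pi/6$, they hold for some starting vector.*

(ii) *If $p>3$ and $0<\vartheta<\pi/3$, they hold for a nonempty open set of starting vectors, for which also*

$$\lim_{j\to\infty}\frac{\|t_{2j-1}\|_p-\rho}{\|t_{2j}\|_p-\rho}=\tan^4\frac{3\vartheta}2 .\tag{6.2.2}$$

*Proof.* Since $f$ decreases, a run started near the origin stays near it. Suppose that $w_1,w_3,w_5,\dots$ remain in a fixed compact subinterval of $(0,\infty)$, and that the start is sufficiently close to the origin. Then Lemma 6.1 applies at every iteration, and $V_k$ keeps its sign. Lemma 2.1 gives $|Y_k|\asymp k^{-1/(p-2)}$, and (6.1.2) gives (6.2.1). It remains to find such runs. Note that at the point $X=\psi_p(2\omega(q-1)Y)$ we have $w=\omega+o(1)$ as $Y\to0$, uniformly for $\omega$ in compact subsets of $(0,\infty)$.

Let us prove (i). Fix a small $Y_1>0$. There is a closed interval $I$ of values of $X_1$ on which $w_1\in[1/2,2]$, with the values $1/2$ and $2$ taken at the two ends. Here $\cot3\vartheta=0$ and $V>0$. So (6.1.3) shows that $w=2$ implies $w_{++}>2$, and that $w=1/2$ implies $w_{++}<1/2$.

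Let $I_+$ be the set of $X_1\in I$ for which $(w_{2j-1})$ first leaves $[1/2,2]$ above 2. Let $I_-$ be the set for which it first leaves below $1/2$. These sets are disjoint, and each contains an end of $I$. For a start in $I_+$, no odd-numbered term before the exit equals $1/2$. By continuity, nearby starts also leave above 2, at the same time or earlier. So $I_+$ is open in $I$, and likewise $I_-$. Since $I$ is connected, some point belongs to neither set, which proves (i). This is the topological method of Ważewski [10].

For (ii), put $w_*=\tan(3\vartheta/2)$, so that $w_*-1/w_*=-2\cot3\vartheta$. Take any start close enough to the origin with $V_1<0$, $w_1>0$, and $|\log(w_1/w_*)|<1$. Put $\ell_j=\log(w_{2j-1}/w_*)$. Since $p>3$, we have $|V|^{p-2}=o(|V|)$. So, while $|\ell_j|\le1$, (6.1.3) reads

$$\ell_{j+1}-\ell_j=-|V_{2j-1}|\big(G(\ell_j)+o(1)\big),$$

where $G$ is continuous and $G(\ell)$ has the sign of $\ell$. The increments are small, and they point inward near $\pm1$. Hence $|\ell_j|\le1$ for all $j$, and (6.2.1) holds.

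Moreover, $|V_k|\asymp k^{-1/(p-2)}$ tends to zero and is not summable. Outside any fixed neighborhood of $0$, the increments eventually point toward $0$ and have size at least $c|V_{2j-1}|$. Therefore $\ell_j\to0$. Thus $w_{2j-1}\to w_*$ and $w_{2j}\to-1/w_*$, and (6.1.2) gives (6.2.2).

Theorems 5.3 and 6.2 show that the exponent in Theorem 4.2 is best possible for every $l_p$ norm, $p\ne2$. On the slow runs, the number of iterations needed to bring the relative duality gap below $\varepsilon$ has exact order $\varepsilon^{-|p-2|/\min(p,2)}$.

## 7. REMARKS ON THE NUMERICAL RESULTS

On a run of type (b) in Theorem 5.3, the increase in the dual value is smaller than the duality gap by a factor of order $1/k$. The limit in (6.2.2) takes every positive value as $\vartheta$ varies. These correspond to the two observations at the end of [6].

The solutions printed in [6, Table II] are suggestive in this connection. For $p=1.4$, $1.3$, and $1.25$, the residual of the fourth equation has modulus about $10^{-2}$, $9\times10^{-4}$, and $8\times10^{-5}$, while the other five components are of order one. The reported iteration counts are 7, 15, and 116. These residuals are small rather than zero, so Theorem 5.3 does not apply to them directly.

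Under the hypotheses of Theorem 5.3, the slow convergence can be removed without another least squares solution. The vector $g=t-\beta y'$ is already available after Step 1. By (S′) with $\kappa=2$, a line search from $y$ along $g$ raises $\varphi$ by at least $c\langle g,g\rangle$. Near the solution $\langle g,g\rangle\ge c\,e$, by (5.0.2) and the positivity of $Q$. Hence performing this search as well as Step 3, and keeping the better point, gives linear convergence.
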